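\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Semidefinite programming bounds and approximability of the\\
maximum $k$-colorable subgraph problem in perfect graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum $k$-colorable subgraph (M$k$CS) problem asks for a largest union of $k$ stable sets in a graph.
Its matrix-lifting Semidefinite Programming (SDP) bound is exact for $k$-perfect graphs, but on perfect graphs the best known approximation ratio has been the greedy ratio $1-(1-1/k)^k$, which tends to $1-1/e$.
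We round the SDP with a strictly better ratio for every $k\ge2$, and with ratio at least $0.65$ for all $k$.
This answers a question of DeHaan and Friggstad.
We also construct perfect graphs on which the optimum is only a fraction $1/(1+(1-1/k)^k)+o(1)$ of the bound, even after all cutting planes used by Barkel and Sotirov are added.
For the maximum induced bipartite subgraph problem, we determine the worst-case ratio to within one percent: it lies between $23/29$ and $4/5$.
Finally, we show that a gap of the same asymptotic size affects every efficiently computable bound.
On perfect graphs, it is NP-hard to approximate the M$k$CS problem within $5/6+\varepsilon$ for each fixed $k\ge2$, and within $e/(e+1)+\varepsilon$ for each sufficiently large fixed $k$.
\end{abstract}

\section{Introduction}
Given a graph $G$ and a number of colors $k$, the maximum $k$-colorable subgraph (M$k$CS) problem asks for the largest number $\alpha_k(G)$ of vertices that can be covered by $k$ stable sets.
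A clique contains at most $k$ covered vertices, so $\alpha_k(G)$ is at most the $k$-clique cover number
\[
\Psi_k(\overline G):=\min\{k\,\overline\chi(G-S)+|S| : S\subseteq V(G)\},
\]
where $\overline\chi$ is the clique cover number.
Equality holds for comparability graphs and their complements, by theorems of Greene and Kleitman \cite{GK} and Greene \cite{Greene}.
Lov\'asz \cite{Lov83} called a graph $k$-perfect if equality holds in all its induced subgraphs, and asked whether the two parameters can be computed for perfect graphs.

Semidefinite Programming (SDP) provides bounds between these parameters.
Kuryatnikova, Sotirov and Vera \cite{KSV} introduced the matrix-lifting bound $\theta_k(G)$.
Barkel and Sotirov \cite{BS} proved that
\begin{equation}\label{sandwich}
\alpha_k(G)\le\theta_k(G)\le\Psi_k(\overline G),
\end{equation}
which makes both parameters computable for $k$-perfect graphs.
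They also strengthened $\theta_k$ by cutting planes that perform very well on benchmark graphs.
Related bounds are compared in \cite{CCOT,CH}.
For $k\ge2$, however, a perfect graph need not be $k$-perfect, and these results do not say how far $\theta_k$ can then be from $\alpha_k$.

Other work concerns complexity and approximation, see e.g.\ \cite{AC,YG}.
Addario-Berry et al.\ \cite{AKKLR} showed that computing $\alpha_2$ in perfect graphs is NP-hard.
DeHaan and Friggstad \cite{DF} observed that the same reduction gives APX-hardness, with a constant close to $1$.
What remains of Lov\'asz's question for $\alpha_k$ is therefore quantitative.
Put
\[
q_k:=(1-1/k)^k,
\]
which increases from $q_2=1/4$ to $1/e$.
Removing a maximum stable set $k$ times gives the ratio $1-q_k$, as it does for any maximum coverage problem.
For general set systems the limit $1-1/e$ is optimal unless $\mathrm{P}=\mathrm{NP}$ \cite{Feige}.
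For chordal graphs, in contrast, the natural relaxation can be rounded with ratio $1-2k^{-1/3}$ \cite{DF}.
DeHaan and Friggstad asked whether any constant larger than $1-1/e$ is achievable on all perfect graphs.

\subsection{Main results and outline}
We show that perfect graphs behave differently from both general set systems and chordal graphs.
Let $\rho_k$ be the infimum of $\alpha_k(G)/\theta_k(G)$ over all nonempty perfect graphs.
We prove that, for every $k\ge2$,
\[
\max\{1-q_k,\ 0.65\}<\rho_k\le\frac1{1+q_k},
\qquad\text{and}\qquad
\frac{23}{29}\le\rho_2\le\frac45 .
\]
The lower bounds come from deterministic polynomial-time algorithms that also handle vertex weights (Theorems~\ref{thm:all} and~\ref{thm:two}).
The upper bounds remain valid for the strengthened relaxation solved in \cite{BS} (Theorem~\ref{thm:gap}).

We then turn the gap construction into a reduction (Theorem~\ref{thm:hard}).
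Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm on perfect graphs has a ratio above $5/6$ for a fixed $k\ge2$, or above $e/(e+1)$ for all $k$.
Finding a solution of this quality is hard even on perfect graphs for which \eqref{sandwich} holds with equality throughout.
Table~\ref{tab} collects the numbers.
We do not determine $\rho_k$ or the approximation threshold exactly.

\begin{table}[h]
\centering
\caption{Ratios for the M$k$CS problem in perfect graphs. The last three columns are new.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & greedy & SDP rounding & upper bound on $\rho_k$ & NP-hard to exceed\\
\midrule
$k=2$ & 0.750 & 0.793 & 0.800 & 0.834\\
$k=3$ & 0.703 & 0.724 & 0.772 & 0.810\\
$k\to\infty$ & 0.632 & 0.650 & 0.732 & 0.732\\
\bottomrule
\end{tabular}
\end{table}

Three ingredients come from earlier work.
Rounding with thresholds that sum to one is Lov\'asz's method for covers of partite hypergraphs, see \cite{AHK}.
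Fiorini et al.\ \cite{FKNR} used threshold rounding for clique transversals in perfect graphs.
Our reduction follows the multi-prover scheme of Feige \cite{Feige} for maximum coverage, and it preserves perfection by gluing along cliques, as in \cite{AKKLR}.

The main difficulty is that a perfect graph must contain many stable sets besides those that a reduction intends to encode.
These additional sets could be used to cover exactly the vertices that the intended sets miss.
We prevent this with a poset in which the missed vertices can still be covered evenly by long chains.

Section~\ref{sec:sdp} describes the relaxation on perfect graphs, and Section~\ref{sec:round} gives the rounding algorithms.
Section~\ref{sec:gap} introduces the poset and bounds $\rho_k$ from above.
Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:conc} lists open questions.

\subsection{Notation}
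We write $[k]=\{1,\dots,k\}$ and $s_+=\max\{s,0\}$.
The indicator vector of a set $S$ is $\one_S$, and $x(S)=\sum_{v\in S}x_v$.
A graph $G=(V,E)$ has $n$ vertices, and vertex weights $w$ are nonnegative and rational.
The largest weight of a $k$-colorable vertex set is $\alpha_k(G,w)$.
Throughout, $k\ge2$.

\section{The SDP relaxation on perfect graphs}\label{sec:sdp}
The weighted form of the relaxation from \cite{BS,KSV} is
\begin{equation}\tag{SDP$_k$}\label{SDP}
\begin{aligned}
\theta_k(G,w):=\max\quad & w^\top\diag(X)\\
\text{s.t.}\quad & X_{uv}=0\quad\forall\,uv\in E,\qquad X\ge0,\qquad \diag(X)\le\one,\\
&\begin{pmatrix}k&\diag(X)^\top\\ \diag(X)&X\end{pmatrix}\succeq0,
\end{aligned}
\end{equation}
and $\theta_k(G)=\theta_k(G,\one)$.
We compare its feasible set with the polytope
\[
P_k(G):=\{x\in[0,1]^V : x(Q)\le k\text{ for every clique }Q\}.
\]
The following facts are classical.

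\begin{proposition}[see \cite{Chv,GLS,Lov72}]\label{prop:facts}\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is perfect, then $P_1(G)$ is the convex hull of the indicator vectors of stable sets.
\item[(ii)] If $G$ is perfect, then in polynomial time one can color $G$ with $\omega(G)$ colors, maximize a linear function over $P_k(G)$, and write a rational point of $P_1(G)$ as a convex combination of at most $n+1$ stable sets.
\item[(iii)] Comparability graphs are perfect. Perfection is preserved by complementation, disjoint union, complete join, substitution, and gluing two graphs along a clique.
\end{enumerate}
\end{proposition}

In (ii), separation over $P_k(G)$ is a maximum weight clique problem.
By applying clique gluing in the complement, we also see that \emph{adding a vertex whose non-neighbors form a stable set preserves perfection}.

Call $\langle A,X\rangle\le kb$ a \emph{one-color inequality} if $\langle A,\one_T\one_T^\top\rangle\le b$ for every stable set $T$.
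The generalized Boolean quadric polytope, triangle, clique and odd-hole inequalities of \cite{BS} have this form, with $b\in\{0,1\}$.
These include all cuts used in the cutting-plane algorithm of that paper.

\begin{lemma}\label{lem:diag}
If $G$ is perfect, then the set of diagonals of feasible matrices of \eqref{SDP} is $P_k(G)$.
This remains true after all one-color inequalities are added.
\end{lemma}
\begin{proof}
Let $X$ be feasible with diagonal $x$, and let $Q$ be a clique.
Evaluating the semidefinite constraint at the vector $(1,-\one_Q)$ gives $k-2x(Q)+x(Q)\ge0$.
Hence $x\in P_k(G)$.

Conversely, let $x\in P_k(G)$.
Since $x/k\in P_1(G)$, there is a random stable set $T$ with
\begin{equation}\label{T}
\Pr[v\in T]=x_v/k\qquad\forall v\in V.
\end{equation}
The matrix $X=k\,\E[\one_T\one_T^\top]$ is nonnegative, vanishes on the edges and has diagonal $x$.
Its bordered matrix is $k\,\E[(1,\one_T)(1,\one_T)^\top]\succeq0$.
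It satisfies every one-color inequality by linearity.
\end{proof}

Weights can be removed as follows.
For integral $w$, let $G^w$ arise from a perfect graph $G$ by replacing each vertex $v$ with $w_v$ pairwise nonadjacent copies.
Then $G^w$ is perfect, and
\begin{equation}\label{blowup}
\alpha_k(G^w)=\alpha_k(G,w),\qquad \theta_k(G^w)=\theta_k(G,w).
\end{equation}
Indeed, the color of one copy of $v$ can be given to all copies.
Likewise, in a point of $P_k(G^w)$, all copies of $v$ can be given the largest of their values.

\section{Rounding the SDP relaxation}\label{sec:round}
In this section $G$ is perfect, and $x\in P_k(G)$ satisfies $w^\top x=\theta_k(G,w)$.
We let $T$ be a random stable set that satisfies \eqref{T} and takes at most $n+1$ values.
Both $x$ and the distribution of $T$ can be computed in polynomial time.

\subsection{An arbitrary number of colors}
The union of $k$ independent copies of $T$ contains $v$ with probability $f(x_v)$, where
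\[
f(s):=1-(1-s/k)^k .
\]
This loses little on vertices with small $x_v$.
The vertices with large $x_v$ contain no large clique, so perfection lets us color them directly.
To combine the two observations, define
\[
r_k:=\frac{3/5}{f(3/5)},\qquad
I_k:=\frac52\int_{3/5}^1\frac{\lfloor k/t\rfloor}{k}\,dt,\qquad
c_k:=r_k+\bigl(1-r_kf(1)\bigr)I_k .
\]

\begin{theorem}\label{thm:all}
Given a perfect graph $G$, weights $w$ and an integer $k\ge2$, one can find in deterministic polynomial time a $k$-colored vertex set of weight at least $\theta_k(G,w)/c_k$.
Moreover, $1/c_k>\max\{1-q_k,\,0.65\}$.
\end{theorem}
\begin{proof}
For the algorithm we may assume $k<n$.
We compute several solutions and return the heaviest one, whose weight we denote by $Z$.

First, fix $k$ independent copies of $T$ one at a time by the method of conditional expectations.
This gives
\begin{equation}\label{Z1}
\sum_v w_vf(x_v)\le Z .
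\end{equation}
Second, for $t\in(0,1]$ let $V_t=\{v:x_v\ge t\}$.
There are at most $n$ distinct nonempty sets of this form.
A clique in $V_t$ has at most $\lfloor k/t\rfloor$ vertices, and $\lfloor k/t\rfloor\ge k$.
Color $G[V_t]$ optimally and keep the $k$ heaviest classes, or all classes if there are fewer.
This gives
\begin{equation}\label{Z2}
w(V_t)\le\frac{\lfloor k/t\rfloor}{k}\,Z .
\end{equation}

Since $f$ is strictly concave and $f(0)=0$, the number $\gamma:=1-r_kf(1)$ is positive.
We have
\[
s\le r_kf(s)+\tfrac52\gamma\,(s-\tfrac35)_+\qquad\forall s\in[0,1],
\]
because equality holds at $0$, $3/5$ and $1$, and the right-hand side is concave between these points.
Apply this with $s=x_v$, multiply by $w_v$ and sum.
By \eqref{Z1} and \eqref{Z2},
\[
w^\top x\le r_kZ+\tfrac52\gamma\int_{3/5}^1w(V_t)\,dt\le c_kZ .
\]

It remains to estimate $c_k$.
We have $I_k\le\frac52\ln\frac53<1.28$ and $f(1)=1-q_k\le3/4$.
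Hence $c(r):=r+(1-rf(1))I_k$ is strictly increasing in $r$.
From $r_k<1/f(1)$ we get $c_k<c(1/f(1))=1/(1-q_k)$.
Also $f(3/5)\ge1-e^{-3/5}>0.45$, so $r_k<4/3$ and
\[
c_k<c(4/3)\le\frac43+1.28\Bigl(\frac4{3e}-\frac13\Bigr)<1.535<\frac1{0.65}.\qedhere
\]
\end{proof}

For example, $r_3=75/61$ and $I_3=9/8$, which gives $1/c_3>0.724$.

\subsection{Two colors}
For $k=2$ it suffices to avoid triangles, and this allows us to combine $T$ with a coloring of the large coordinates in a single solution.
Put $z_v:=1-x_v$.

\begin{lemma}\label{lem:thr}
Let $k=2$, let $T_1,T_2$ be stable sets, and let $t_1\ge t_2\ge t_3\ge0$ satisfy $t_1+t_2+t_3=1$.
Then
\[
S=\{v\in T_1:z_v<t_1\}\cup\{v\in T_2:z_v<t_2\}\cup\{v\in V:z_v<t_3\}
\]
induces a bipartite graph.
\end{lemma}
\begin{proof}
Suppose that $S$ contains a triangle $Q$.
Each of $T_1,T_2$ contains at most one vertex of $Q$, so $z(Q)<t_1+t_2+t_3=1$.
This contradicts $x(Q)\le2$.
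Thus $G[S]$ is perfect and triangle-free.
\end{proof}

\begin{theorem}\label{thm:two}
Given a perfect graph $G$ and weights $w$, one can find in deterministic polynomial time an induced bipartite subgraph of weight at least $\frac{23}{29}\theta_2(G,w)$.
\end{theorem}
\begin{proof}
By the clique constraints and perfection, $\{v:x_v>2/3\}$ has a $2$-coloring and $\{v:x_v>1/2\}$ has a $3$-coloring.
Fix such colorings, allowing empty classes, and consider three random bipartite sets.
\begin{enumerate}
\item $S_1$ is the union of two independent copies of $T$.
\item $S_2$ is given by Lemma~\ref{lem:thr} with $T_1=T$, with $T_2$ a uniformly random class of the $2$-coloring, and with $(t_1,t_2,t_3)=(\frac56-2u,\frac16+u,u)$ for $u$ uniform in $[0,\frac16]$. The three choices are independent.
\item $S_3$ is given by Lemma~\ref{lem:thr} with $(T_1,T_2)$ a uniformly random ordered pair of distinct classes of the $3$-coloring, and with $(t_1,t_2,t_3)=(\frac12,\frac5{12},\frac1{12})$.
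\end{enumerate}
Fix a vertex $v$, and write $s=x_v$ and $p_i=\Pr[v\in S_i]$.
Then $p_1=s-s^2/4$.
We claim that
\begin{equation}\label{claim}
\Delta:=6s^2-s-4p_2\le p_3 .
\end{equation}

For $s\le\frac16$ this is clear.
For $\frac16\le s\le\frac12$, the event $z_v<t_1$ has probability $3(s-\frac16)$.
Hence $p_2=\frac32s(s-\frac16)$ and $\Delta=0$.

For $s>\frac12$ we always have $z_v<t_1$.
Independently of $T$, the vertex $v$ lies in the second or third set of Lemma~\ref{lem:thr} with probability
\[
\tfrac12\Pr[z_v<u]+\tfrac12\Pr[z_v<\tfrac16+u]=(1-3z_v)_+=(3s-2)_+ .
\]
Here we used that $z_v<\frac16+u$ implies $s>\frac23$.
It follows that $p_2=\frac s2+(1-\frac s2)(3s-2)_+$, so
\[
\Delta=\begin{cases}6s^2-3s&\text{if }\frac12<s\le\frac23,\\[2pt]
12s^2-19s+8&\text{if }\frac23\le s\le1.\end{cases}
\]
Both pieces are convex.
Their values at $s=\frac12,\frac7{12},\frac23,\frac{11}{12},1$ are $0,\frac7{24},\frac23,\frac23,1$, respectively.
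On the other hand, $p_3$ equals $\frac13$ on $(\frac12,\frac7{12}]$, equals $\frac23$ on $(\frac7{12},\frac{11}{12}]$, and equals $1$ on $(\frac{11}{12},1]$.
This proves \eqref{claim}.

By \eqref{claim}, we have $24p_1+4p_2+p_3\ge23s$.
Therefore
\[
24\,\E[w(S_1)]+4\,\E[w(S_2)]+\E[w(S_3)]\ge23\,w^\top x ,
\]
and some outcome of one of the three sets has weight at least $\frac{23}{29}w^\top x$.
All outcomes can be listed in polynomial time, since $T$ takes at most $n+1$ values and $S_2$ changes at only $O(n)$ values of $u$.
\end{proof}

\section{Perfect graphs with a large gap}\label{sec:gap}
Both this section and the next use the following poset.
For a finite set $\Omega$, let $D(\Omega)$ consist of all triples $(j,A,B)$, where $j\in[k]$ and $A,B$ are disjoint subsets of $\Omega$.
We order these triples by
\[
(j,A,B)\prec(j',A',B')\iff j<j'\ \text{ and }\ A\cup B\subseteq A'.
\]
This relation is irreflexive and transitive, and we identify $D(\Omega)$ with its comparability graph.
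For each $c\in\Omega$, the set
\[
T_c:=\{(j,A,B):c\in B\}
\]
is stable: if $c\in B$ and $(j,A,B)\prec(j',A',B')$, then $c\in A'$, so $c\notin B'$.
For $C\subseteq\Omega$ we put
\[
U_C:=D(\Omega)\setminus\bigcup_{c\in C}T_c .
\]
Every map $\sigma:\Omega\to\mathbb R$, which we call a \emph{schedule}, gives a clique of $k$ vertices, namely
\[
v_j(\sigma):=\bigl(j,\ \{c:\sigma(c)<j\},\ \{c:\sigma(c)=j\}\bigr),\qquad j\in[k].
\]

Let the values $\sigma(c)$ be independent and uniform in $[k]$.
Let $\mu$ be the distribution of $v_J(\sigma)$, where $J$ is uniform in $[k]$ and independent of $\sigma$.
A stable set has $\mu$-measure at most $1/k$.
The next lemma shows that this bound survives conditioning on $U_C$, even for a stable set chosen with knowledge of $C$.

\begin{lemma}\label{lem:exact}
Let $C\subseteq\Omega$, and let $F$ be a union of $m$ stable sets of $D(\Omega)$.
Then $\mu(U_C)=(1-1/k)^{|C|}$ and $\mu(F\mid U_C)\le m/k$.
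\end{lemma}
\begin{proof}
The event $v_j(\sigma)\in U_C$ says that $\sigma(c)\ne j$ for all $c\in C$.
Its probability is $(1-1/k)^{|C|}$ for every $j$.

Define $\sigma'$ in the same way as $\sigma$, except that for $c\in C$ the value $\sigma'(c)$ is uniform in $\{\frac32,\frac52,\dots,k-\frac12\}$.
For $c\in C$ and $j\in[k]$ we have $\sigma'(c)\ne j$ and
\[
\Pr[\sigma'(c)<j]=\frac{j-1}{k-1}=\Pr[\sigma(c)<j\mid\sigma(c)\ne j].
\]
By independence, $v_j(\sigma')$ is distributed as $v_j(\sigma)$ conditioned on lying in $U_C$.
Hence
\[
\mu(F\mid U_C)=\frac1k\sum_{j=1}^k\Pr[v_j(\sigma')\in F]\le\frac mk,
\]
because $F$ contains at most $m$ vertices of any clique.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $k\ge2$ we have $\rho_k\le1/(1+q_k)$.
The same bound holds when \eqref{SDP} is strengthened by all one-color inequalities.
\end{theorem}
\begin{proof}
Let $|\Omega|=M\ge k$.
Form $G$ from $D(\Omega)$ by adding $\Omega$ as a clique and joining each $c\in\Omega$ to $D(\Omega)\setminus T_c$.
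The non-neighbors of each added vertex form a stable set, so $G$ is perfect.
Give each vertex of $\Omega$ weight $q_k/k$, and use $\mu$ as the weight on $D(\Omega)$.

Let $S$ be a $k$-colored set, let $C=S\cap\Omega$, and let $h=|C|\le k$.
Within $D(\Omega)$, the color of a vertex $c\in C$ can occur only on $T_c$.
Thus $S\cap U_C$ is a union of $k-h$ stable sets.
By Lemma~\ref{lem:exact},
\[
\mu(U_C\setminus S)\ge(1-1/k)^h\,\frac hk\ge q_k\frac hk=w(C).
\]
Consequently $\alpha_k(G,w)\le1$.

Now let $x$ be the coordinatewise minimum of $\one$ and $\frac kM\sum_{c\in\Omega}\one_{T_c\cup\{c\}}$.
The sets $T_c\cup\{c\}$ are stable, so $x\in P_k(G)$.
Its value is
\[
w^\top x=q_k+\E\min\{1,k|B|/M\},
\]
where $|B|$ is binomial with parameters $M$ and $1/k$.
The variable $k|B|/M$ has mean $1$ and variance $(k-1)/M$, so $w^\top x\ge1+q_k-\sqrt{k/M}$.
Scale the weights to integers, apply Lemma~\ref{lem:diag} and \eqref{blowup}, and let $M\to\infty$.
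\end{proof}

By \eqref{sandwich}, these graphs also violate the Greene--Kleitman equality $\alpha_k(G)=\Psi_k(\overline G)$ by a factor of at least $1+q_k-o(1)$, and $1+q_k\ge5/4$ for all $k\ge2$.

\section{Hardness of approximation}\label{sec:hard}
We next change the measure on $D(\Omega)$ so that certain $k$-tuples of sets $T_c$ cover everything.
We then make it NP-hard to choose such tuples consistently over many copies of the poset.

\subsection{Schedules given by permutations}
Let $\Sigma$ be a finite alphabet and $\Omega=[k]\times\Sigma$.
For $b\in\Sigma$, we call $[k]\times\{b\}$ a \emph{column}.
Let $\sigma$ map each column to $[k]$ by a uniformly random bijection, independently for different columns.
Let $\nu$ be the distribution of $v_J(\sigma)$, with $J$ again uniform and independent of $\sigma$.
Each column has exactly one point scheduled at time $J$, so
\begin{equation}\label{cover}
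\nu\bigl(T_{(1,b)}\cup\dots\cup T_{(k,b)}\bigr)=1\qquad\forall b\in\Sigma .
\end{equation}
For points in distinct columns, Lemma~\ref{lem:exact} remains approximately true.

\begin{lemma}\label{lem:approx}
Let $C\subseteq\Omega$ consist of at most $k$ points, no two in the same column.
Let $F$ be a union of $m$ stable sets of $D(\Omega)$.
Then
\[
\nu(U_C)=(1-1/k)^{|C|},\qquad \nu(F)\le\frac mk,\qquad \nu(F\mid U_C)\le\frac mk+9k^{-1/4}.
\]
\end{lemma}
\begin{proof}
The columns are independent, so $\Pr[v_j(\sigma)\in U_C]=(1-1/k)^{|C|}$ for every $j$.
This proves the first statement.
The second holds because $v_1(\sigma),\dots,v_k(\sigma)$ is a clique.

For the third statement, let $\nu_j$ be the distribution of $v_j(\sigma)$ conditioned on lying in $U_C$.
Then $\nu(F\mid U_C)=\frac1k\sum_j\nu_j(F)$.
We construct a schedule in which the points of $C$ occupy only a few time steps.

Put $\ell=\lceil k^{1/4}\rceil$, and split $[k]$ into consecutive blocks of length $\ell$, of which the last may be shorter.
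Independently for each $c\in C$, choose a uniform element of $[k]$, and let $s_c$ be the first element of its block.
Choose $\sigma'$ uniformly among the schedules that map each column bijectively to $[k]$ and satisfy $\sigma'(c)=s_c$ for all $c\in C$.
Let $\nu'_j$ be the distribution of $v_j(\sigma')$.
These $k$ vertices form a clique, so
\begin{equation}\label{chain}
\sum_{j=1}^k\nu'_j(F)\le m .
\end{equation}

Call $j$ \emph{regular} if $j\ne k$ and $j$ is not the first element of its block.
At most $k/\ell+2$ indices are not regular.
Fix a regular $j$, and let $j^*$ be the last element of its block.
Under both $\nu_j$ and $\nu'_j$, the random triple $(j,A,B)$ satisfies $B\cap C=\emptyset$, and the events $c\in A$ for $c\in C$ are independent.
Their probabilities are
\[
p_j=\frac{j-1}{k-1}\quad\text{under }\nu_j,
\qquad
p'_j=\frac{j^*}{k}\quad\text{under }\nu'_j,
\]
and $0\le p'_j-p_j\le\ell/k$.

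Conditioned on $A\cap C$, the two distributions coincide.
Indeed, both are invariant under permutations of $\Omega$ that preserve the columns and fix $C$ pointwise.
Hence both are uniform on the triples that have the given set $A\cap C$, satisfy $B\cap C=\emptyset$, and have $j-1$ points of $A$ and one point of $B$ in each column.

The total variation distance $d_j$ between $\nu_j$ and $\nu'_j$ is therefore the distance between two products of $|C|\le k$ Bernoulli distributions.
The relative entropy of each factor is at most $(p'_j-p_j)^2/(p_j(1-p_j))$.
Pinsker's inequality gives
\[
d_j\le\frac{\ell}{\sqrt{2k\,p_j(1-p_j)}} .
\]
Since $(p(1-p))^{-1/2}\le p^{-1/2}+(1-p)^{-1/2}$ for $0<p<1$, we have
\[
\sum_{j=2}^{k-1}\frac1{\sqrt{p_j(1-p_j)}}\le2\sum_{i=1}^{k-2}\sqrt{\frac{k-1}{i}}\le4k .
\]
Combining these estimates with \eqref{chain} and $k^{1/4}\le\ell\le2k^{1/4}$, we obtain
\[
\nu(F\mid U_C)\le\frac mk+\frac1\ell+\frac2k+\frac{4\ell}{\sqrt{2k}}\le\frac mk+9k^{-1/4}.\qedhere
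\]
\end{proof}

\subsection{The reduction}
A \emph{label cover} instance consists of a bipartite graph with sides $L$ and $R$, finite alphabets $\Lambda$ and $\Sigma$, and a map $\pi_{uy}:\Lambda\to\Sigma$ for every edge $uy$ with $u\in L$ and $y\in R$.
A labeling assigns $a_u\in\Lambda$ to each $u\in L$ and $b_y\in\Sigma$ to each $y\in R$.
It satisfies the edge $uy$ if $\pi_{uy}(a_u)=b_y$.
We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{proposition}[\cite{ALMSS,Raz}; see \cite{Feige} for regularity]\label{prop:lc}
For every $\delta>0$ there are alphabets $\Lambda$ and $\Sigma$ for which the following problem is NP-hard.
Given a label cover instance on a biregular graph, distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\delta$ of the edges.
\end{proposition}

Our hardness constant is
\[
\lambda_k:=\min\left\{1-\frac{q_k}{2-(1-1/k)^{k-1}},\ \ \frac{1+9k^{-1/4}}{1+q_k}\right\}.
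\]
The first term equals $5/6$ for $k=2$ and $17/21$ for $k=3$.
For all $k\ge3$ it is at most $1-q_k/(2-q_k)\le19/23<5/6$, because $q_k\ge8/27$.
The second term tends to $e/(e+1)$.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $\varepsilon>0$.
Given a perfect graph $G$ and a positive integer $N$, it is NP-hard to distinguish between
\[
\alpha_k(G)=\theta_k(G)=\Psi_k(\overline G)=N
\qquad\text{and}\qquad
\alpha_k(G)\le(\lambda_k+\varepsilon)N .
\]
\end{theorem}
\begin{proof}
Take an instance from Proposition~\ref{prop:lc} with $\delta=\varepsilon/k^4$, and let $\Omega=[k]\times\Sigma$.
Put $\beta=1-(1-1/k)^{k-1}$ if the first term defines $\lambda_k$, and $\beta=q_k$ otherwise.

\medskip\noindent\emph{Construction.}
A \emph{test} is a tuple $\tau=(y,u_1,\dots,u_k)$, where $y\in R$ and $u_1,\dots,u_k$ are neighbors of $y$, not necessarily distinct.
Let $\mathcal T$ be the set of tests.
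By biregularity, in a uniformly random test each $u_iy$ is a uniform edge and each $u_i$ is uniform in $L$.

We define a weighted graph $H$.
Its \emph{core} has vertex set $[k]\times L\times\Lambda$.
Distinct core vertices $(i,u,a)$ and $(i',u',a')$ are adjacent if $i\ne i'$ or $u=u'$.
For each test $\tau$, the set
\[
Q_\tau:=\{(i,u_i,a):i\in[k],\ a\in\Lambda\}
\]
is thus a clique.
Add a separate copy $D_\tau$ of $D(\Omega)$.
Join each $(i,u_i,a)\in Q_\tau$ to all vertices of $D_\tau$ outside the copy of $T_c$, where $c=(i,\pi_{u_iy}(a))$.
There are no other edges.
Each core vertex has weight $\beta/(k|L|)$, and the weight on $D_\tau$ is $\nu/|\mathcal T|$.
For every vertex set $S$ we then have
\begin{equation}\label{avg}
w(S)=\E_\tau[W_\tau],\qquad\text{where } W_\tau:=\frac\beta k\,|S\cap Q_\tau|+\nu(S\cap D_\tau).
\end{equation}

The core is the complete join of $k$ disjoint unions of cliques, so it is perfect.
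The graph $H[Q_\tau\cup D_\tau]$ arises from a comparability graph by adding vertices whose non-neighbors form stable sets, so it is perfect as well.
Since $H$ is obtained by gluing these graphs to the core along the cliques $Q_\tau$, it is perfect.

\medskip\noindent\emph{Satisfiable instances.}
Suppose that $(a_u),(b_y)$ satisfies every edge.
For $i\in[k]$, take the core vertices $(i,u,a_u)$ with $u\in L$, together with the copy of $T_{(i,b_y)}$ in $D_\tau$ for every test $\tau=(y,u_1,\dots,u_k)$.
This set is stable, since $\pi_{u_iy}(a_{u_i})=b_y$.
By \eqref{cover} and \eqref{avg}, the union of these $k$ sets has weight $1+\beta$.

\medskip\noindent\emph{Instances of value at most $\delta$.}
Let $S$ be a $k$-colored set, and put $\Lambda_i(u)=\{a:(i,u,a)\in S\}$.
These vertices form a clique, so $|\Lambda_i(u)|\le k$.
Call a test \emph{agreeing} if
\[
\pi_{u_iy}(\Lambda_i(u_i))\cap\pi_{u_{i'}y}(\Lambda_{i'}(u_{i'}))\ne\emptyset\qquad\text{for some }i\ne i' .
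\]
Let $p$ be the fraction of agreeing tests.
Some fixed pair $(i,i')$ witnesses agreement for at least a fraction $p/k^2$ of all tests.

Label each $u\in L$ by a uniform element of $\Lambda_i(u)$.
Label each $y\in R$ by $\pi_{u'y}(a')$, where $u'$ is a uniform neighbor of $y$ and $a'$ is a uniform element of $\Lambda_{i'}(u')$.
The choices for different vertices are independent, and an arbitrary label is used when a list is empty.
For a uniform edge $uy$, the triple $(y,u,u')$ is distributed as $(y,u_i,u_{i'})$.
If the two projected lists meet, then the edge is satisfied with probability at least $1/k^2$.
Thus $p/k^4\le\delta$, that is, $p\le\varepsilon$.

Now consider a test $\tau$ that is not agreeing.
Put $h=|S\cap Q_\tau|\le k$ and
\[
C=\{(i,\pi_{u_iy}(a)):(i,u_i,a)\in S\cap Q_\tau\}.
\]
Then $|C|\le h$, and the points of $C$ lie in distinct columns.
None of the $h$ colors used on $Q_\tau$ occurs on the copy of $U_C$ in $D_\tau$.
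Hence $S\cap U_C$ is a union of $k-h$ stable sets, and Lemma~\ref{lem:approx} applies with $m=k-h$.

If $\beta=1-(1-1/k)^{k-1}$, the first two statements of the lemma give
\[
W_\tau\le\psi(h):=\frac{\beta h}k+1-\Bigl(1-\frac1k\Bigr)^h+\frac{k-h}k .
\]
For $h\le k-1$ we have $k(\psi(h+1)-\psi(h))=\beta-1+(1-1/k)^h\ge0$.
Therefore $W_\tau\le\psi(k)=1+\beta-q_k$.

If $\beta=q_k$, the first and third statements give
\[
\nu(U_C\setminus S)\ge q_k\Bigl(\frac hk-9k^{-1/4}\Bigr)_+\ge\frac{\beta h}k-9k^{-1/4},
\]
and therefore $W_\tau\le1+9k^{-1/4}$.

In both cases $W_\tau\le\lambda_k(1+\beta)$.
For an agreeing test we have $W_\tau\le1+\beta$.
Hence \eqref{avg} yields $\alpha_k(H,w)\le(\lambda_k+\varepsilon)(1+\beta)$.

\medskip\noindent\emph{Removing the weights.}
Since $k$, $\Lambda$ and $\Sigma$ are fixed, $H$ has polynomial size, and its weights have a common denominator $K$ of polynomial magnitude.
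Output $G=H^{Kw}$ and $N=K(1+\beta)$.
By \eqref{blowup}, we have $\alpha_k(G)\ge N$ for a satisfiable instance, and $\alpha_k(G)\le(\lambda_k+\varepsilon)N$ for an instance of value at most $\delta$.

Finally, the core of $H$ is partitioned into the $|L|$ cliques $[k]\times\{u\}\times\Lambda$.
The copies of the core vertices in $G$ can thus be covered by $K\beta/k$ cliques, and $G$ has $K$ further vertices.
So $\Psi_k(\overline G)\le N$, and \eqref{sandwich} gives the claimed equalities in the satisfiable case.
\end{proof}

\begin{corollary}
Suppose that $\mathrm{P}\ne\mathrm{NP}$, and fix $k\ge2$ and $\lambda>\lambda_k$.
\begin{enumerate}
\item[(i)] No polynomial-time computable bound $UB$ satisfies $\lambda\,UB(G)\le\alpha_k(G)\le UB(G)$ for all perfect graphs $G$.
\item[(ii)] No polynomial-time algorithm finds a $k$-colorable set of size at least $\lambda\,\alpha_k(G)$ in every perfect graph with $\alpha_k(G)=\Psi_k(\overline G)$.
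\end{enumerate}
This applies to every $\lambda>5/6$ for all $k\ge2$, and to every $\lambda>e/(e+1)$ for all sufficiently large $k$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $\varepsilon<\lambda-\lambda_k$.
For (i), the first case gives $UB(G)\ge N$ and the second gives $UB(G)<N$.
For (ii), run the algorithm within its time bound, and check whether its output is $k$-colorable and has size at least $\lambda N$.
This check takes polynomial time because $G$ is perfect.
\end{proof}

On the graphs in (ii), the SDP computes $\alpha_k(G)$ exactly by \eqref{sandwich}.
Exactness of the bound on a given graph therefore does not make it possible to find a nearly optimal subgraph.

\section{Conclusion}\label{sec:conc}
On perfect graphs, the bound $\theta_k$ can be rounded with a better ratio than the greedy algorithm guarantees, for every $k\ge2$.
It can nevertheless exceed $\alpha_k$ by a factor arbitrarily close to $1+q_k$, and one-color cutting planes do not reduce this factor.
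As $k$ grows, a factor of $1+1/e-o(1)$ is unavoidable for every polynomial-time bound, unless $\mathrm{P}=\mathrm{NP}$.

The exact constants remain open.
For two colors, the equality $\rho_2=4/5$ would follow if every $x\in P_2(G)$, with $G$ perfect, admitted a random bipartite set containing each vertex $v$ with probability at least $x_v^2$.
One would use that set with probability $1/5$ and the set $S_1$ of Theorem~\ref{thm:two} otherwise.
For large $k$, both $\rho_k$ and the approximation threshold lie between $0.65$ and $e/(e+1)+o(1)$, and we do not know whether they have the same limit.

\begin{thebibliography}{99}
\bibitem{AKKLR} L. Addario-Berry, W. S. Kennedy, A. D. King, Z. Li and B. Reed. Finding a maximum-weight induced $k$-partite subgraph of an $i$-triangulated graph. \emph{Discrete Applied Mathematics}, 158:765--770, 2010.
\bibitem{AHK} R. Aharoni, R. Holzman and M. Krivelevich. On a theorem of Lov\'asz on covers in $r$-partite hypergraphs. \emph{Combinatorica}, 16:149--174, 1996.
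\bibitem{AC} N. Apollonio and M. Caramia. On the maximum $q$-colourable induced subgraph problem in perfect graphs. \emph{International Journal of Mathematics in Operational Research}, 2(1), 2010.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45:501--555, 1998.
\bibitem{BS} M. Barkel and R. Sotirov. Improved semidefinite programming bounds for the maximum $k$-colorable subgraph problem. arXiv:2605.02456, 2026.
\bibitem{CCOT} M. K. Carli Silva, G. Coutinho, T. Oliveira and L. Tun\c{c}el. On some $k$-fold generalizations of Lov\'asz theta and their sandwich theorems. arXiv:2609.06312, 2026.
\bibitem{Chv} V. Chv\'atal. On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory, Series B}, 18:138--154, 1975.
\bibitem{CH} G. Coutinho and L. Higino. A lifted entropy splitting lemma and applications. arXiv:2610.40145, 2026.
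\bibitem{DF} I. DeHaan and Z. Friggstad. Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs. arXiv:2406.18835, 2024.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45:634--652, 1998.
\bibitem{FKNR} S. Fiorini, R. Krithika, N. S. Narayanaswamy and V. Raman. LP approaches to improved approximation for clique transversal in perfect graphs. In \emph{Proceedings of ESA}, 2014.
\bibitem{Greene} C. Greene. Some partitions associated with a partially ordered set. \emph{Journal of Combinatorial Theory, Series A}, 20:69--79, 1976.
\bibitem{GK} C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. \emph{Journal of Combinatorial Theory, Series A}, 20:41--68, 1976.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
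\bibitem{KSV} O. Kuryatnikova, R. Sotirov and J. C. Vera. The maximum $k$-colorable subgraph problem and related problems. \emph{INFORMS Journal on Computing}, 34:656--669, 2022.
\bibitem{Lov72} L. Lov\'asz. Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Mathematics}, 2:253--267, 1972.
\bibitem{Lov83} L. Lov\'asz. Perfect graphs. In \emph{Selected Topics in Graph Theory 2}, pages 55--87. Academic Press, 1983.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.
\bibitem{YG} M. Yannakakis and F. Gavril. The maximum $k$-colorable subgraph problem for chordal graphs. \emph{Information Processing Letters}, 24:133--137, 1987.
\end{thebibliography}

\end{document}
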